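# Worst-Case Analysis of MULTIFIT Scheduling on Uniform Processors: The Tight Ratio Is 1.3567…

Claude

*Autonomous unpublished manuscript*

**Abstract.** MULTIFIT and LPT are the two classical heuristics for minimizing the makespan on processors with different speeds. The worst-case ratio of MULTIFIT has been known to lie between 1.341 (Friesen and Langston, 1983) and 1.382 (Chen, 1991), and Chen conjectured an upper bound of 1.366. We determine the ratio exactly. It is the positive root $r=1.3567336\ldots$ of $3r^3+26r^2-15r-35=0$. Up to the error of its binary search, MULTIFIT is an $r$-approximation on any number of processors, and the ratio $r$ is attained whenever there are at least 213 processors.

**Keywords:** Scheduling, Uniform Processors, MULTIFIT, Approximation Ratio

## 1 Introduction

We study the problem $Q||C_{\max}$, which has the following setting.

- **Offline, independent tasks:** All task sizes are known in advance, and there are no precedence constraints.
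- **Uniform processors:** There are $m$ processors with speeds $s_1\le\dots\le s_m$. A task of size $t$ takes time $t/s_i$ on processor $i$.
- **Makespan minimization:** The objective is the latest finishing time. Its minimum is denoted by $OPT$.

For a deadline $D$, the first fit decreasing procedure FFD($D$) takes the tasks in nonincreasing order of size. It gives each task to the first processor, in the order $1,\dots,m$, that can still finish it by time $D$. It *fails* if there is no such processor. The MULTIFIT algorithm [3, 5] works as follows.

1. Take deadlines $D_{\rm lo}\le OPT$ and $D_{\rm hi}$ such that FFD($D_{\rm hi}$) succeeds.
2. Run FFD at the midpoint of the current interval. The midpoint becomes the upper end if FFD succeeds, and the lower end otherwise.
3. After $k$ rounds of Step 2, return the FFD schedule for the upper end.

### 1.1 Previous Works

The problem has an approximation scheme [8], but few tight ratios are known for its fast heuristics. The ratio of the longest processing time (LPT) algorithm is between 1.54 and 1.578 [10]. Our starting point is the work of Mitsunobu, Suda, and Suppakitpaisarn [11]. They used minimal instances and domination to prove that the lower bound of Gonzalez, Ibarra, and Sahni [6] for LPT is tight on three, four, and five processors. We ask for a tight ratio for MULTIFIT, with no limit on the number of processors.

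Coffman, Garey, and Johnson [3] introduced MULTIFIT for identical processors, where its tight ratio is $13/11$ [4, 12]. Friesen and Langston [5] extended it to uniform processors and placed its ratio between 1.341 and 1.4. Chen [2] lowered the upper bound to 1.382 and conjectured that it can be lowered to 1.366. Grigoriu and Friesen [7] carried the bound 1.382 over to processors with different starting times. For two processors the tight ratio is $\sqrt6/2$ [1]. To our knowledge, 1.341 and 1.382 were the best general bounds.

### 1.2 Our Contributions

Let $r$ be the unique positive root of $3r^3+26r^2-15r-35=0$. We show that FFD($D$) succeeds whenever $D\ge r\cdot OPT$. For every $m\ge213$, we give an instance on which it fails for all smaller $D$. This improves both known bounds, closes the gap, and proves Chen's conjecture.

The proof combines domination, which comes from [3], with the weighting technique of bin packing [9]. It is organized as follows.

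1. In Section 2, we describe a minimal counterexample by a few task sizes.
2. In Section 3, we confine these sizes to a narrow range.
3. In Sections 4 and 5, we exclude the two remaining cases, using weights that depend on the instance.
4. In Section 6, we give the matching instance and state the main theorem.

## 2 Preliminaries

### 2.1 Notations

We call tasks *items* and processors *bins*. Bin $i$ has capacity $c_i=Ds_i$. An item and its size have the same symbol, and $\|A\|$ is the total size of a set $A$. The words *first* and *precedes* refer to the order in which FFD takes the items.

A *counterexample* consists of capacities $c_1\le\dots\le c_m$, items on which FFD fails, and a partition $O_1,\dots,O_m$ of the items with $r\|O_i\|\le c_i$ for all $i$. Until the end of Section 5, we fix a *minimal* counterexample: one with the fewest bins and, subject to that, the fewest items.

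Only the last item is then unpacked. We scale its size to 1, so all items have size at least 1. Let $F_i$ be the set that FFD puts in bin $i$, and let $o_i=\|O_i\|$. Then
$$r\,o_i\le c_i<\|F_i\|+1.\tag{1}$$
We omit the index $i$ when the bin is clear. The definition of FFD gives the following property.

**(G)** If an item $t$ is not in bins $1,\dots,i$, then the items of $F_i$ that precede $t$ have total size greater than $c_i-t$.

Given weights $W$ on the items, the *deficit* of bin $i$ is $\Delta_i=W(O_i)-W(F_i)$. The bin is *safe* if $\Delta_i\le0$. We always have
$$\textstyle\sum_i\Delta_i=\text{the weight of the unpacked item}.\tag{2}$$
Each case of the proof will contradict (2).

We have $r=1.3567336\ldots$ and $1/(r-1)<2.8033$. Decimals in equalities are rounded.

### 2.2 Minimality and Domination

**Definition 1 (Domination [3]).** $F_j$ *dominates* $O_i$ if there is a map $f:O_i\to F_j$ with $\|f^{-1}(a)\|\le a$ for all $a\in F_j$.

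**Lemma 1.** *If $j\le i$, then $F_j$ does not dominate $O_i$. Consequently, $|O_i|\ge2$, every item of $F_i$ is smaller than $o_i$, and $c_1\ge2r$.*

*Proof.* Suppose that such a map $f$ exists. Starting from an item of $O_i\setminus F_j$, apply $f$ until an item outside $O_i$ is reached. This process ends, because the items on a cycle of $f$ have equal sizes and no preimages off the cycle. The items that reach a given $a\in F_j\setminus O_i$ have total size at most $a$, so they can take its place in the partition.

Now delete the items of $F_j$. Part $i$ of the partition is empty, and it can receive part $j$. Deleting bin $j$ does not change how FFD treats the remaining items, so we have a smaller counterexample.

If $O_i=\{u\}$, then by (G) some bin $j\le i$ holds an item of size at least $u$, which gives a domination. The other consequences are immediate. ∎

### 2.3 Structure of the FFD Packing

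An item is *huge* if it exceeds $c_1$, and *normal* otherwise. A bin is *ordinary* if it holds no huge item. The first item of an ordinary bin is the largest normal item not in an earlier bin. Note that $O_i$ consists of two normal items whenever $o_i<3$.

Let $h$ be the last ordinary bin with exactly one item, and put $\delta=c_h/r-2\ge0$. If there is no such bin, put $h=\delta=0$. The items in bins $1,\dots,h$ are called *heavy*. Define
$$p=1+\delta,\qquad x=r(2+\delta)-1.$$
Let $\xi$ be the maximum of $x$ and the sizes of all normal non-heavy items, and let $\hat\xi=\min\{\xi,2\}$.

**Lemma 2.**

- (a) *If $|F_i|=1$, then $\|F_i\|<o_i<2.8033$.*
- (b) *Every huge item exceeds $x+1$. Each bin $i\le h$ holds one normal item, with size in $[\xi,2+\delta)$, and its set $O_i$ consists of two items of total size at most $2+\delta$.*
- (c) *Every ordinary bin $i>h$ has $c_i\ge\xi+1$.*

*Proof.* (a) By (1) and Lemma 1, $ro_i<o_i+1$.

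(b) This is clear if $h=0$. Otherwise, Lemma 1 for bin 1 shows that normal items are smaller than $c_1/r$. Hence $c_h<c_1/r+1$. A huge item $X$ in a bin before $h$ would give $c_1<X<c_h/r$, and so $c_1<1.7$, which is false. Thus bins $1,\dots,h$ are ordinary, and by (G) all huge items exceed $c_h=x+1$. The first item of each of these bins is at least the item in bin $h$, which exceeds $c_h-1$. The claims follow.

(c) This is clear if $\xi=x$. Otherwise, the first normal non-heavy item has size $\xi$ and shares its bin with another item. By (G), no ordinary bin lies strictly between bin $h$ and that bin. ∎

Put $i_1=h$. For $k\ge2$, let $i_k$ be the last ordinary bin after $h$ with at most $k$ items, and let $a_k$ be its first item. If there is no such bin, put $i_k=h$ and $a_k=\xi$. Then $\xi\ge a_2\ge a_3\ge\cdots$, and normal items in bins after $i_k$ are at most $a_k$.

The ordinary bins $i$ with $i_{k-1}<i\le i_k$ form *class $k$*. Each of them has at least $k$ items and satisfies
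$$c_i<ka_k+1.\tag{3}$$
If class $k$ is nonempty, $i_k$ is its *final* bin. Any other bin of the class is *regular* if it has $k$ items of size at least $a_k$, and is a *fallback* bin otherwise.

**Lemma 3.** *Suppose that an ordinary bin holds an item smaller than a normal item $a$ of a later bin. Let $N$ be the set of its items of size at least $a$. Then $N\neq\emptyset$ and $c<\|N\|+a$. If $a\le2$, then $|F\setminus N|=1$.*

*Proof.* The first two claims follow from (G). Two items outside $N$ would give $c\ge\|N\|+2$. ∎

In particular, Lemma 3 applies to every fallback bin of class $k$, with $a=a_k$.

**Lemma 4.** *Let $i>h$ be an ordinary bin with first item $n$. Suppose that $O_i$ consists of normal items $u\ge v$ with $u+v<\xi+1$. Then $n>c_i-v\ge ru+(r-1)v$.*

*Proof.* We may assume that $u$ precedes $v$. Since $u<\xi$, it is not heavy. Let $j$ be the bin of $u$ if that bin is before $i$, and let $j=i$ otherwise. Each bin up to $j$ holds $u$ or an item preceding $u$. By Lemma 1, none of these bins holds $v$, and only one item $n'$ of $F_j$ precedes $v$. Hence $c_j<n'+v$ by (G). If $j<i$, then $n'=u$, which contradicts Lemma 2(c). So $j=i$. ∎

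Define
$$\bar z=0.42\,\hat\xi+0.87,\qquad z=\min\{a_2,\bar z\},\qquad y=\min\{a_3,z\}.$$

**Lemma 5.** *We have $2z+1>r(\hat\xi+1)$. If $a_2\le1.71$, then every bin that holds only one huge item and nothing else is before $i_2$.*

*Proof.* The inequality holds with $\bar z$ or $1.71$ in place of $z$, so assume $a_2\le1.71$. Then $i_2>h$. If bin $i_2$ had $o<\hat\xi+1$, Lemma 4 would give $a_2>(1-\frac1{2r})c\ge2r-1>1.71$. Hence $2a_2+1>c_{i_2}\ge r(\hat\xi+1)>3$. Huge items after bin $i_2$ therefore exceed 3, and Lemma 2(a) gives the second claim. ∎

## 3 Reduction to Instances with $\xi<2$

**Lemma 6.** *If $\xi<2.23$, then $3y+1>r(\hat\xi+z)$. In particular, $y>0.759\,\hat\xi-0.2527$.*

*Proof.* The second claim follows from the first and Lemma 5. Suppose that the first is false. Since $\bar z\le\hat\xi/2+1/r$, we get $y\le r\hat\xi/2<z$. So $y=a_3$ and class 3 is nonempty.

For integers $k\ge1$, put
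$$\nu(k)=k\hat\xi/2,\qquad \nu(k+\tfrac12)=z+(k-1)\hat\xi/2.$$
Since $\frac34\hat\xi<z<\hat\xi$, the function $\nu$ is increasing and subadditive. Give a normal item $t$ weight 2 if $t\ge\hat\xi$, weight $\frac32$ if $z\le t<\hat\xi$, and weight 1 otherwise. Give a huge item $X$ the largest weight $g\in\frac12\mathbb Z$ with $\nu(g)\le X$. This is at least $\frac52$, because $\nu(\frac52)\le2.71$. A set of weight $g$ then has size at least $\nu(g)$.

*Ordinary bins.* Bins $i\le h$ are safe because $p\le(\xi+1)/r-1<z$. In class $k\ge3$, inequality (3) gives $c<r\nu(k+\frac12)$, so $W(O)\le k$ and the bin is safe. In particular, all bins up to $i_3$ have $W(O)\le3$.

A bin of class 2 has $W(F)\ge\frac52$. It is safe if it is regular or its first item is at least $\hat\xi$. Any other fallback bin of class 2 has $c<2\hat\xi<r\nu(3)$, so it is safe too.

*Bins before $i_3$ with a huge item $X$.* The only case to check is $F=\{X\}$ and $W(O)=3$. Here $|O|=2$, so $X>r\min\{\hat\xi+1,2z\}-1\ge\nu(3)$.

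*Bins after $i_3$ with a huge item $X$.* Their huge items exceed $c_{i_3}\ge3$. So each of their items $t$, huge or not, satisfies $t\le r\lfloor W(t)\rfloor\hat\xi/2$. Also $X+1\le rX<r\nu(W(X)+\frac12)$. By (1), $c<r\nu(W(F)+\frac12)$, and the bin is safe.

Only the final bin of class 2 remains. Its deficit is at most $\frac12$, which contradicts (2). ∎

**Lemma 7.** *We have $\xi<2$ and $x+2>2\xi$. If $\xi\ge1.856$, then $a_4<1+\delta/2$.*

*Proof.* Otherwise, one of the following rows applies.

| Row | Assumption | $e_1$ | $e_2$ | $e_3$ |
|---|---|---|---|---|
| (a) | $1.856\le\xi<2$ and $a_4\ge1+\delta/2$ | 0.25 | 0.155 | 0.078 |
| (b) | $1.856\le\xi<2.23$, and $\xi\ge2$ or $x+2\le2\xi$ | $(2\hat\xi-1)/r-\hat\xi$ | 0.08 | 0.017 |
| (c) | $\xi\ge2.23$ | 0.151 | 0 | 0 |

Heavy items have type 1. In row (b), so do all normal items of size at least 2. Among the other normal items, those of size at least $z$ have type 2, and those in $[y,z)$ have type 3.

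Put $W(t)=t+e(t)$, where $e(t)$ is $e_j$ for type $j$, is 0.3 for huge items, and is 0 otherwise. There is one exception: in row (a), heavy items get weight exactly $2+\delta$. They still have $e(t)\le e_1$.

*Bins $i\le h$.* A heavy item has weight at least $2+\delta$. The items of $O_i$ have $e=0$, except that in row (b) one of them may have type 3. In that case $\xi>2.07$ by Lemma 6, and $2+\delta+e_3\le\xi+e_1$. So these bins are safe.

Now let $i>h$, and put $\sigma(s)=(r-1)s-1$. By (1),
$$\|F\|-o>\sigma(s)\quad\text{whenever}\quad\|F\|\ge rs-1.\tag{4}$$
In particular, $\Delta<\eta-e(F)$, where $\eta=e(O)-\sigma(o)$.

By Lemmas 5 and 6, $(r-1)t-e(t)$ is at least $\frac13$ for normal items and at least $\frac23$ for huge items. So $\eta\le0$ unless $O$ consists of two normal items, which we now assume. Substituting the lower bounds on the sizes of the types gives these facts.

- If $o>2r$, then $\eta\le0.3$.
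- If $o\ge\min\{\xi+1,3.23\}$, then $\eta\le2e_2$.
- If both items have type 1, then $\eta\le3e_3$, and $\eta\le0$ in row (b).
- In rows (a) and (b), $e_1+e_2\le\sigma(\hat\xi+z)+3e_3$.

A bin with a huge item has $o>2r$, so it is safe. For an ordinary bin with $o<\min\{\xi+1,3.23\}$, Lemma 4 gives $\|F\|-o>1-(3-2r)v>0.5\ge e(O)$. This finishes row (c). In rows (a) and (b), the ordinary bins with $o\ge\xi+1$ remain.

*Fallback bins.* If $N=\{n\}$, then $r(\xi+1)\le c<2n$. Hence $n>2$, we are in row (b), and $e(n)=e_1\ge\eta$. If $|N|\ge2$, then $\|F\|>\frac23c+1\ge o+0.5$, because $o<4.8$. These bins are safe.

*Regular bins of classes 2 and 3.* In class 2, $e(F)\ge2e_2$. In class 3, $e(F)\ge3e_3$, and $\|F\|-o>\sigma(\hat\xi+z)$ by (4) and Lemma 6. The facts above show that both kinds are safe.

*Regular bins of class 4 and bins of higher classes.* Here $\|F\|\ge4$, so $\|F\|-o>0.314$ by (4). This settles row (b), where $e_1+e_2<0.3$. It also settles row (a) if $O$ has no heavy item.

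Otherwise, in row (a), $O$ consists of a heavy item and an item $t$, and $\|F\|\ge2(2+\delta)$. If $W(t)\le2+\delta$, the bin is safe. If not, then $t$ is non-heavy and $t>2+\delta-e_2$. The heavy item is at least $t$, so $e(O)\le2e_2<0.314$.

Only the final bins of classes 2, 3, and 4 remain. Their deficits total at most 0.9, which contradicts (2). ∎

If $\delta>0.106$, then $\xi\ge1.856$ and $a_4<1.106$. In this case, we replace $\delta$ by 0.106 and lower $p$ and $x$ accordingly. From now on, the following statements hold.

- We have $0\le\delta\le0.106$ and $x\le\xi<2$.
- Huge items exceed both $x+1$ and $2\xi-1$.
- For $i\le h$, the items of $O_i$ are at most $(\xi+1)/r-1<0.759\xi-0.2527$.
- If $a_4>p$, then $\xi<1.856$ and $\delta$ was not changed.

We use the following quantities, where $S_k=(kp+1)/r$. Comparisons between them are linear in $\delta$ and can be checked at the ends of its range.
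$$\begin{aligned}
x&=1.71347+1.35673\delta, & \lambda=rx/2&=1.16236+0.92036\delta,\\
z_0=\tfrac{r(x+1)-1}{2}&=1.34073+0.92036\delta, & y_0=\tfrac{r(x+z_0)-1}{3}&=1.04791+1.02980\delta,\\
z_1&=1.3876+1.928\delta, & y_1&=1.069+1.485\delta,\\
S_4&=3.68532+2.94826\delta, & S_5&=4.42239+3.68532\delta,\\
S_6&=5.15945+4.42239\delta, & T=S_5-x&=2.70892+2.32859\delta.
\end{aligned}$$

Put $q=(2a_2+1)/r-x$. In class 2, an item that shares $O$ with a heavy item is smaller than $q$. We say that the instance is *linked* if $y\le q$.

A huge item is *special* if it is alone in its bin $i$ and one of the following holds:

- $O_i$ consists of a heavy item and an item of size at least $y$;
- the instance is linked, and $O_i$ consists of two items of size at least $z$.

**Lemma 8.**

- (a) *$z>z_0$, $y>y_0$, and $2y+1>(2a_2+1)/r$.*
- (b) *If the instance is linked, then $z\ge\min\{\bar z,(r(x+y)-1)/2\}$, $z>z_1$, and $y>y_1$.*
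- (c) *If $X$ is special, then the instance is linked, $z=a_2<1.44$, $y=a_3<1.1$, and $X>2.765+3.85\delta$.*

*Proof.* (a) The first two bounds follow from Lemmas 5 and 6. Lemma 6 also gives $2y+1>\frac{2r}3(\xi+z)+\frac13$. Since $a_2\le\xi<2$, this exceeds $(2a_2+1)/r$ both for $z=a_2$ and for $z=\bar z$.

(b) The first bound restates $y\le q$. Combining it with $3y+1>r(x+z)$ gives the others.

(c) We have $o_i<2.8033$. In the first alternative, $y<1.09$, so $z<1.44$ by Lemma 6 and $z=a_2$. Then $i<i_2$ by Lemma 5, and $r(x+y)<2a_2+1$ shows that the instance is linked. In the second alternative, $z=a_2<1.402$ and $y\le q<1.1$. In both, $X>r\min\{x+y_1,2z_1\}-1$. ∎

We say that *Case A* holds if $a_5\le p$ and $5a_5+1\le r(2x+1)$. We say that *Case B* holds if $a_5\le p$ and $5a_5+1>r(2x+1)$. Neither holds if $a_5>p$. Define
$$\ell=\begin{cases}\max\{p,q\}&\text{if Case A holds and }2a_2\le x+1,\\ p&\text{otherwise.}\end{cases}$$
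If $\ell>p$, then $\ell=q\le1.0236$, $z=a_2$, and the instance is unlinked. In every case $\ell<y$, and for $k\ge5$, $a_k\le\ell$ implies $a_k\le p$.

## 4 Instances with $a_4\le\ell$

Assume in this section that $a_4\le\ell$. Then class 4 is nonempty, and all bins up to $i_4$ have $o<S$, where $S=(4\ell+1)/r$. Either $S=S_4$, or the instance is unlinked and $S\le3.755$. We have
$$x+1+y_0>S,\qquad 2z+y>S.\tag{5}$$
Only the second inequality with $\ell=q$ needs an explanation. There, Lemma 6 and $2z\le x+1$ give $2z+y-S>3.4x-1.894z-3.244>0$.

Put $\theta=1.29+1.11\delta\le0.819\xi-0.111$. We distinguish three cases:

- (i) $a_3\le\theta$ and $c_{i_3}<2r\xi$;
- (ii) $a_3\le\theta$ and $c_{i_3}\ge2r\xi$;
- (iii) $a_3>\theta$.

In (i) and (ii), we have $y=a_3$ and class 3 is nonempty.

A normal non-heavy item is *large* if it is at least $z$, *medium* if it lies in $[y,z)$, and *light* otherwise. There is one exception. In the linked case of (ii), the second item $b$ of bin $i_3$ is also called medium.

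Let $y_2=(2r\xi-1)/3\ge1.2164+1.227\delta$. In (ii), bin $i_3$ has three items of total size greater than $3y_2$. Hence
$$y>y_2,\qquad y+b>2y_2,\qquad b>0.9472\xi-0.4445.$$
So in (ii), any two medium items have total size greater than $2y_2$.

Light, medium, large, and heavy items get weights $1$, $1+\beta$, $1+\alpha$, and $2$, respectively. The table gives $\alpha$ and $\beta$, with lower bounds on sizes that follow from the above and Lemma 8.

| Case | $\alpha$ | $\beta$ | Medium items | Large items |
|---|---|---|---|---|
| (i), unlinked | 1/2 | 1/6 | $y_0$ | $z_0$ |
| (i), linked | 3/5 | 1/5 | $y_1$ | $z_1$ |
| (ii), unlinked | 1/2 | 1/3 | $1.178+1.28\delta$ | $z_0$ |
| (ii), linked | 2/3 | 1/3 | $1.178+1.28\delta$ | $1.487+1.5\delta$ |
| (iii), unlinked | 1/2 | 1/2 | $\theta$ | $z_0$ |
| (iii), linked | 3/4 | 1/2 | $\theta$ | $1.537+\delta$ |

We have $\alpha+\beta\le1$ except in the last row, where
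$$z+y>2.827+2.11\delta>\max\{S-1,\ T,\ 2.8033\}.\tag{6}$$

A huge item $X$ in a bin after $i_4$ exceeds 4. We call it *late* and give it weight $(X+1)/\lambda$. Special items occur only in the second row, and they get weight $16/5$. The other huge items get weight 3.

The *waste* $rt-\lambda W(t)$ is nonnegative for every item. It exceeds $0.026+0.478\delta$ for light items, for late items, and for medium items in (i) and (ii).

**Lemma 9.** *Let $A$ be a set of at least two items. If $\|A\|\le S$, then $W(A)\le4$. If $k\ge5$ and $\|A\|\le S_k$, then $W(A)\le k$.*

*Proof.* Replace each huge item that is neither late nor special by a heavy item of size $x$ and a light item of size 1. This preserves the weight and reduces the size.

*Size at most $S$.* There is no room for a late or special item. Two items weigh at most 4. Four items must all be light, by (5). Consider three items.

- If one is heavy, the others are light by (5).
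- If two are large, the instance is unlinked, because $2z_1+1>S_4$. The third item is light by (5).
- Otherwise, in (i) the weight is at most $3+\alpha+2\beta\le4$. In (ii), a large item and two medium items do not fit, because $z_0+2y_2>S$. In (iii), one item is light because $3\theta>S$, and (6) handles the last row.

In each case the weight is at most 4.

*Size at most $S_5$.* There is no room for a late item or for five items. A special item leaves room for only one non-heavy normal item, giving weight at most $24/5$. Now let all items be normal.

If there are four items and one is light, remove it and use $S_5-1\le S$. If none of the four is light, then $z_0+3y_0>S_5$ and the table show that all are medium in case (i). Their weight is at most $24/5$.

Consider three items. If two are heavy, the third is light, because $S_5-2x<p$. If one is heavy, the others have total size at most $T$. They weigh at most 3, by (6) and $2z_1>T$. If none is heavy, weight above 5 requires three large items in the last row, and these do not fit.

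*Size at most $S_6$.* It suffices to find waste at least $rS_6-6\lambda$, which is less than $0.026+0.478\delta$. So we may assume that there is no late item. Three normal items weigh at most 6, as do a special item and a normal item. In any other set, the smallest item is at most $S_6/4<\theta$, and its waste suffices.

*Size at most $S_k$ for $k\ge7$.* Here $\lambda W(A)\le kp+1\le k\lambda$. ∎

**Theorem 1.** *A minimal counterexample does not satisfy $a_4\le\ell$.*

*Proof.* Bins $i\le h$ are safe because $O_i$ consists of two light items. Bins of class at least 4 are safe by Lemma 9.

*Bins with a huge item.* After $i_4$, we have $\lambda W(F)\ge\|F\|+1>c\ge\lambda W(O)$. Before $i_4$, a bin with two or more items has $W(F)\ge4\ge W(O)$. If $F=\{X\}$, then $o<2.8033$. In this case $W(O)=16/5$ if $X$ is special, and otherwise $W(O)\le3$, using (6). All these bins are safe.

*Class 3.* In (i) and in the unlinked case of (ii), we claim that
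$$o<2\xi\ \Longrightarrow\ W(O)\le3+\max\{\alpha,2\beta\}.\tag{7}$$
Indeed, $O$ has no huge item and at most one heavy item, so the claim is clear for two items. Three items include no heavy item. They include a light one, because $o<(3y+1)/r<3y$. If $z+y+1\le o$, then $y>(ro-1)/3$ and Lemma 5 give $o>1.238\xi+1.542>2\xi$. This proves (7).

By (7) in (i), and by Lemma 9 otherwise, every bin of class 3 has $W(O)\le\min\{4,3+3\beta\}$. So regular bins are safe.

A fallback bin has two items of size at least $y$ and one more item. It weighs at least 4 in (iii), or if both of the two items are large. Two possibilities remain in (i) and (ii).

- *Exactly one is large.* Then $W(F)\ge3+\alpha+\beta$, which suffices except in the unlinked case of (ii). There $c<\xi+\bar z+\theta<2r\xi$, and (7) shows that the bin is safe.
- *Neither is large.* Then $W(F)\ge3+2\beta$ and $c<2z+\theta\le r(\xi+z)$, so $o<\xi+z$. If $|O|=2$, then $W(O)\le3+\beta$. If $|O|=3$, then $O$ has no large or heavy item. It has at most two medium items, since $o<3y$ and $o<3y_2$. So the bin is safe.

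The final bin of class 3 has deficit at most $2\beta$ in the first three rows of the table. Its deficit is at most $\frac13$ in the fourth row, and at most $\frac12$ in the last two.

*Class 2.* Here $o<(2a_2+1)/r<2\xi$. We claim that $W(O)\le2+2\alpha$. This is clear for two non-heavy items. Otherwise $O$ has a heavy item and one more item, or it has three non-heavy items. Its non-heavy items are then smaller than
$$(2a_2+1)/r-\xi\le\min\{q,z\}.$$
If the instance is unlinked, they are light and $W(O)=3$. If it is linked, at most one is medium, by Lemma 8(a) and $2y_2+1>(2\xi+1)/r$. Then $W(O)\le3+\beta=2+2\alpha$. This proves the claim, so regular bins are safe.

If $c<2\xi$, Lemma 4 gives $v<\xi/(2r-1)$. Then $v$ is light and the bin is safe. By Lemma 3, this covers all fallback bins. When class 3 is nonempty, it also covers the final bin unless its second item is at least $a_3$. Thus the final bin has deficit at most $\alpha-\beta$ if class 3 is nonempty, and at most $\alpha$ otherwise.

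In every row the deficits total at most $5/6$, which contradicts (2). ∎

## 5 Instances with $a_4>\ell$

Assume now that $a_4>\ell$. Then $\xi<1.856$, and $\delta$ has its original value. Put
$$v_0=\frac{r(2x+1)-1}{5}=1.00123+0.73629\delta,\qquad u_0=2+\delta-v_0<v_0.$$
The next lemma is where the equation of $r$ enters the upper bound.

**Lemma 10.** *In Case B, $\delta>0.0046$ and $6u_0+1\le3rx=6\lambda$.*

*Proof.* Let $\delta^*=0.00468\ldots$ be the value of $\delta$ for which $x=7/(3r)$. At this value,
$$5(u_0-1)=5p+1-r(2x+1)=-\frac{3r^3+26r^2-15r-35}{3r^2}=0.\tag{8}$$
So $6u_0+1=7=3rx$ at $\delta^*$. In Case B we have $p\ge a_5>v_0$, so $u_0>1$ and $\delta>\delta^*$. Finally, $3rx$ grows faster in $\delta$ than $6u_0+1$. ∎

Let $\varepsilon=1/40$ in Case B and $\varepsilon=0$ otherwise. Put
$$U(t)=\max\{\min\{t+\tfrac13,\tfrac43\lambda\},\ t+0.312\}.$$
We define new item types and weights. The first four types cover the normal non-heavy items.

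- A *light* item $t\le\ell$ has weight $\lambda+\varepsilon$ if $t>v_0$, weight $\lambda-\varepsilon$ if $t<u_0$, and weight $\lambda$ otherwise.
- A *plain* item $\ell<t<a_3$ has weight $t+\frac14$.
- A *medium* item $a_3\le t<a_2$ has weight $\max\{t+\frac14,U(a_3)\}$.
- A *large* item $t\ge a_2$ has weight $V=\max\{U(a_2),\lambda+\omega/2\}$. Here $\omega=\lambda+\varepsilon$ if $q\le\ell$. Otherwise $\omega$ is the weight that the preceding rules give to the size $q$, which is less than $a_2$.
- A heavy item has weight $2\lambda$.
- A special item in bin $i$ has weight $W(O_i)$. Any other huge item $X$ has weight $X+0.903$.

Normal items have weights between $\lambda-\varepsilon>1.137$ and $2\lambda$. The *bonus* of an item is $W(t)-t$, and its *waste* is now $rt-W(t)$.

**Lemma 11.** *The following bounds hold.*

| Item | Bonus | Waste at least |
|---|---|---|
| light | in $[0.138,\,0.26]$ | $0.096$ |
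| plain | $1/4$ | $0.096$ |
| medium | in $[1/4,\,1/3]$ | $0.040+0.36\delta$ |
| large | at most $0.476$ | $0.019$ |
| heavy | at most $0.612+0.484\delta$ | $0$ |
| huge, not special | $0.903$ | $0.064+0.48\delta$ |
| special | at most $0.963$ | $0.019$ |

*If the instance is unlinked, large items have bonus at most $B=\max\{0.447,\,0.416+0.461\delta\}$. Every bin with exactly one item is safe.*

*Proof.* The waste equals $(r-1)t$ minus the bonus, so only the bonuses of large and special items need an argument.

If $V=U(a_2)$, a large item has bonus at most $\frac13$. Otherwise, if $q\le\ell$, its bonus is at most
$$\tfrac32\lambda+\tfrac\varepsilon2-z_0\le0.403+0.461\delta+\tfrac\varepsilon2.\tag{9}$$
If $q>\ell$, write $\omega=q+\kappa$ with $\frac14\le\kappa\le\frac13$. The bonus is then at most
$$V-a_2=0.67416+0.242\delta+\kappa/2-0.26294\,a_2.\tag{10}$$
In a linked instance, use $a_2>z_1$. In an unlinked instance, use $\kappa=\frac14$ and $2a_2+1>r(x+p)$.

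Bins $i\le h$ are safe. Their sets $O_i$ consist of two light items, and if one exceeds $v_0$, the other is below $u_0$.

Now let $F=\{X\}$ with $X$ huge. Then $\delta<0.067$ and $o<X+0.024$. If $O$ has no heavy item and at most one large item, or if it has two large items with $V=U(a_2)$, then $W(O)<X+0.84$.

Otherwise, put $t_X=((X+1)/r+1)/r-x$. The partner of a heavy item in $O$ is less than $t_X$, and if $O$ has two large items then $q<t_X$. So either $W(O)\le3\lambda+\varepsilon\le X+0.903$, or
$$W(O)\le2\lambda+t_X+\kappa'=0.54326X+1.89158+0.484\delta+\kappa'.$$
Here $\kappa'=\frac13$ if $X$ is special, and $\kappa'=\frac14$ otherwise. In the first case, Lemma 8(c) bounds this by $X+0.963$. In the second, $X>x+1$ bounds it by $X+0.903$. ∎

**Lemma 12.** *Let $A$ be a set of at least two items with $\|A\|\le S_5$. Suppose that Case B holds, or that Case A holds and $\|A\|<2x+1$. Then $W(A)\le5\lambda+5\varepsilon$.*

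*Proof.* It suffices to bound the total bonus by $5\lambda-S_5$, which exceeds $1.389+0.916\delta$. The set has at most four items.

*A huge item $X$.* There is only one other item $t$, and it is normal. If $t$ is heavy, then Case B holds and $X\le T$. So $X$ is not special, and $W(A)\le2\lambda+T+0.903\le5\lambda+\frac18$. If $t$ is not heavy and $X$ is not special, the bonus is at most 1.379. If $X$ is special, then $W(A)\le3.77+V<5\lambda$, because $a_2<1.44$.

*Four normal items.* None is heavy and at most one is large. The bonus is at most $\frac43$ unless there are a large item and at least two medium items. Three medium items and a large item do not fit. With two medium items, $z_0+2y_0+1\le S_5$ forces $\delta>0.02$, and the bonus is at most 1.403.

*Three normal items, none heavy.* The bonus is at most 1.29 unless all are large. In that case $a_2\le S_5/3$, which gives $\omega\le\frac43\lambda$ and $V\le\frac53\lambda$.

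*Two heavy items and one more.* Then Case B holds, and the third item is light.

*One heavy item and two more.* The other two have total size at most $T$. It suffices to bound their bonus by $3\lambda-T+5\varepsilon$, which exceeds $0.778+0.432\delta+5\varepsilon$. This is clear if neither is large.

Suppose that both are large. In Case A we have $2a_2<x+1$, so $q\le\ell$ and $V=\frac32\lambda$. In Case B the instance is unlinked, because $2z_1>T$, and the bound $2B$ suffices.

Suppose that exactly one is large, and let $t$ be the other. In Case B, the bound $0.476+\frac13$ suffices. In Case A, we are done if $V=U(a_2)$, and (9) suffices if $q\le\ell$. Otherwise $2a_2>x+1$, and (10) bounds the bonus of the large item by $0.3175+0.064\delta+\kappa/2$. This suffices if $\kappa=\frac14$ or if $t$ has bonus at most 0.26.

In the remaining situation, $\omega=W(t)=U(a_3)$, with $a_3\le q$ and $a_2+a_3\le T$. These inequalities give $a_3\le1.22+0.84\delta$, so $U(a_3)\le\frac43\lambda$. Hence $V+W(t)=\lambda+\frac32U(a_3)\le3\lambda$. ∎

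**Lemma 13.** *Let $A$ be a set of at least two items.*

- (a) *If $\|A\|\le S_6$, then $W(A)\le6\lambda$.*
- (b) *In Case B, if $\|A\|<(6u_0+1)/r$, then $W(A)\le6\lambda-6\varepsilon$.*

*Proof.* (a) A total waste of $0.026+0.478\delta$ suffices. Any light, plain, or non-special huge item provides it. Three normal items weigh at most $6\lambda$, as do a special item and a normal item. Any other set has two non-heavy items, and its smallest item is below $z_0$. Its waste is therefore at least $0.059+0.36\delta$.

(b) We have $\|A\|<5.154+1.167\delta$. By Lemma 10, also $\|A\|<3x$ and $\delta>0.0046$. It suffices to bound the bonus by $1.670+4.35\delta$, which exceeds 1.69.

*Five items.* All are below $z_0$, so the bonus is at most $\frac53$.

*Four items.* None is huge and at most one is heavy. With a heavy item, at most one item is large. If there is a large item, the other two are not both medium, because $x+z_0+2y_0>\|A\|$. The bonus is thus at most $1.682+0.484\delta$.

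Without a heavy item, at most three items are large. If at most two are large, the bonus is at most 1.62. If three are large, then $3z_1+1>\|A\|$ shows that the instance is unlinked, and $3B+\frac13$ suffices.

*At most three normal items.* Three heavy items do not fit. The bonus bounds suffice except for two heavy items and an item $t<x$. If $t$ is large, then $q<(2x+1)/r-x$. So in all cases $W(t)\le2.11+1.36\delta\le2\lambda-6\varepsilon$.

*A huge item and one or two others.* The bonus is at most 1.63 unless there are two others and exactly one is large. If the instance is unlinked, $0.903+B+\frac13$ suffices. If it is linked, then
$$2.765+3.85\delta+z_1+1>\|A\|\quad\text{and}\quad x+1+z_1+y_1>\|A\|.$$
So the huge item is not special and the third item is not medium. The bonus is at most 1.64. ∎

**Theorem 2.** *A minimal counterexample does not satisfy $a_4>\ell$.*

*Proof.* Wastes are nonnegative, so $W(O)\le c$. By (1),
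$$\Delta<1-(\text{total bonus of }F).\tag{11}$$
Bins with one item are safe by Lemma 11. Non-heavy items of size $a_2$ or $a_3$ have bonus at least 0.312.

*Bins $h<i\le i_2$.* Here $o<x+q<2\xi$. We claim that $W(O)\le2V$. For two items, this follows from the definition of $V$. Three items are all below $q$, and then $q>3-x>\ell$. At most one of them is medium, by Lemma 8(a). Hence $W(O)<x+q+0.854\le2\lambda+q+\frac14\le2V$.

Regular bins of class 2 are therefore safe. If a bin of class 2 has $c<2\xi$, Lemma 4 gives $o<\xi/(r-\frac12)<2.17$. Then $W(O)<2.84<\frac52\lambda-\varepsilon\le W(F)$. In particular, fallback bins of class 2 are safe.

*Bins with a huge item and another item.* Before $i_2$, we have $W(F)>4.7>2V$. After $i_2$, the total bonus is at least $0.903+0.138$. These bins are safe.

*Class 3.* If $O$ consists of two normal items, then $W(O)\le4\lambda$. Otherwise it contains an item below $a_3$ or a huge item. A huge item forces $a_3>1.34$, so it is not special. Thus
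$$W(O)\le\max\{\min\{c,4\lambda\},\,c-0.064\}\le3U(a_3),$$
and regular bins are safe.

A fallback bin has $c<\|N\|+a_3\le3.712+a_3$ and $W(F)\ge\max\{\|N\|+1.637,\ 2a_3+1.761\}$. So it is safe if $a_3\le1.637$. Otherwise $W(F)>c-0.157$ and $W(F)\ge4\lambda$. In this case every normal non-heavy item has waste at least 0.096, and $o<2x+1$. Unless $O$ consists of two normal items, its waste is at least 0.16. The bin is safe again.

Let $j$ be the last ordinary bin containing a non-light item, with $j=0$ if there is none. Since $a_4>\ell$, we have $j\ge i_4$.

*Bins of class at least 4 before $j$.* Without a light item, the bin is safe by (11). With a light item, apply Lemma 3 to a non-light item of bin $j$. This gives $|N|\ge3$ and $W(F)\ge\|N\|+\frac34+1.137>c$.

*Bins of class $k$ after $j$.* They hold only light items, so $k\ge5$, $a_k\le p$, and $o<S_k$.

Outside Case B, they are safe by Lemma 12 for $k=5$ and by Lemma 13(a) for $k=6$. For $k\ge7$, use $k\lambda\ge kp+1$.

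In Case B, Lemma 10 shows that light items have bonus at least $\frac16-\varepsilon>0.1416$. So $k\ge8$ is settled by (11). For $k=7$, we have $W(F)>c-0.009$. Either $O$ has waste at least 0.019, or it consists of at most three heavy items. In both cases the bin is safe.

For the rest of Case B, we use one more consequence of Lemma 3.

**(H)** Let $i>h$ be an ordinary bin with $i\ge j$. If it holds an item smaller than a light item of a later bin, then $\|F\|>c-0.106$, so it is safe.

By (H) and Lemma 12, all non-final bins of class 5 are safe. The final one has deficit at most $8\varepsilon$, and at most $4\varepsilon$ if it has no item below $u_0$.

If class 6 is empty or $a_6<u_0$, then by Lemma 13(b) no bin of class 6 after $j$ has a positive deficit. Otherwise, (H) and Lemma 13(a) leave only its final bin, with deficit at most $5\varepsilon$. In that situation, (H) shows that the final bin of class 5 is safe or has no item below $u_0$. So the bins after $j$ have total deficit at most $9\varepsilon$.

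*The final bins of classes 2 and 3, and bin $j$.* If the two final bins have no light item, (11) bounds their deficits by 0.438 and 0.188. The same bounds hold for a final bin before $j$ that has a light item. Indeed, Lemma 3 then gives $c<2\xi$ in class 2, and $W(F)\ge\|N\|+0.562+1.137>c-0.157$ in class 3.

Bin $j$ is safe if $j=h$. Otherwise it is one of these two final bins, or it has at least four items. Its first item is not light. In (11), we count only its first four items. Each light item among them adds at most $\frac14-0.138=0.112$ to the bounds above. In Case B, by (H), we may assume that its light items exceed $v_0$. Each then adds at most $\frac14-(\lambda+\varepsilon-p)<0.072$.

The total deficit is therefore at most $0.626+3(0.112)=0.962$ outside Case B. In Case B it is at most $0.626+3(0.072)+9\varepsilon=1.067$. The unpacked item weighs more than 1.137, which contradicts (2). ∎

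## 6 Tight Approximation Ratio of MULTIFIT

It remains to construct a matching instance. In this section, we put
$$x=\frac7{3r},\quad X=x+1,\quad z=1.37,\quad y=1.065,\quad w=1.035,\quad p=\frac{x+1}r-1.$$
Thus $x=1.71982$ and $p=1.00468$.

**Lemma 14.** *There is an instance with 213 processors and 452 tasks such that $OPT\le1$ and FFD($D$) fails for every $D\in[1,r)$.*

*Proof.* Each row of the table describes processors of speed $c/r$. The tasks are those in the fourth column, taken once for each processor of the row.

| Group | Processors | $c$ | Schedule of makespan at most 1 | FFD for $D$ just below $r$ |
|---|---|---|---|---|
| 1 | 115 | $x+1$ | $p,1$ | $x$ |
| 2 | 23 | $X+1$ | $z,z$ | $X$ |
| 3 | 24 | $2z+1$ | $x,w$ | $z,z$ |
| 4 | 2 | $3y+1$ | $x,z$ | $y,y,y$ |
| 5 | 6 | $4w+1$ | $x,y,1$ | $w,w,w,w$ |
| 6 | 23 | $5p+1$ | $X,x$ | $p,p,p,p,p$ |
| 7 | 20 | $7$ | $x,x,x$ | $1,1,1,1,1,1$ |

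The sizes $X,x,z,y,w,p,1$ occur $23,115,48,6,24,115,121$ times, respectively. The speeds increase down the table.

In groups 1, 6, and 7, the load in the fourth column is exactly $c/r$. For group 6, this is equation (8). In groups 2 to 5, $r$ times the load is less than $3.718$, $3.738$, $4.193$, and $5.135$, respectively, and so is less than $c$. Hence $OPT\le1$.

Let $1\le D<r$. The capacities lie in $[c/r,c)$. Every set in the last column has size $c-1$, so no task can be added to it. The sets of groups 1 to 3 fit in capacity $c/r$, while $X$ does not fit in group 1. FFD therefore fills these three groups as shown.

If $D\ge6r/7$, the other sets in the last column also fit. FFD then produces the whole column, and one task of size 1 is left. If $D<6r/7$, the processors of groups 4 to 7 can hold at most $3,4,5,6$ tasks each, respectively. That gives at most 265 places for the remaining 266 tasks. ∎

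**Theorem 3.** *Let $r=1.3567336\ldots$ be the positive root of $3r^3+26r^2-15r-35=0$.*

- (a) *On any number of uniform processors, FFD($D$) succeeds for every $D\ge r\cdot OPT$. After $k$ rounds from the initial interval $[D_{\rm lo},D_{\rm hi}]$, MULTIFIT returns a schedule of makespan at most $r\cdot OPT+2^{-k}(D_{\rm hi}-D_{\rm lo})$.*
- (b) *For every $m\ge213$, there is an instance with $m$ processors on which FFD($D$) fails for all $D<r\cdot OPT$. On this instance, MULTIFIT has makespan at least $r\cdot OPT$ for every initial interval and every $k$.*

*Proof.* (a) A failure with $D\ge r\cdot OPT$ is a counterexample, and none exists by Theorems 1 and 2. So the lower end of the search interval never exceeds $r\cdot OPT$, which gives the bound.

(b) Take the instance of Lemma 14 and add $m-213$ processors of speed $1/2$. They receive no task when $D<r$. By (a) and Lemma 14, $OPT=1$. Hence FFD also fails for $D<1$.

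If a run of FFD produces a schedule of makespan $M$, then FFD($M$) makes the same assignments and succeeds. Therefore $M\ge r$. ∎

## 7 Conclusion

We have shown that the worst-case ratio of MULTIFIT on uniform processors is the cubic irrational $r=1.3567\ldots$, up to the error of the binary search. The upper bound does not enumerate schedules by their numbers of tasks and processors. It uses weights determined by a few sizes in the FFD packing, and so it covers all $m$ at once.

We do not know whether 213 is the smallest number of processors for which $r$ is attained, and our results do not give the tight ratio for $3\le m\le212$. It would also be interesting to see whether instance-dependent weights can shorten the case analysis for LPT in [11].

## References

1. Burkard, R.E., He, Y.: A note on MULTIFIT scheduling for uniform machines. Computing **61**(3), 277–283 (1998)
2. Chen, B.: Tighter bound for MULTIFIT scheduling on uniform processors. Discrete Applied Mathematics **31**(3), 227–260 (1991)
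3. Coffman, Jr., E.G., Garey, M.R., Johnson, D.S.: An application of bin-packing to multiprocessor scheduling. SIAM Journal on Computing **7**(1), 1–17 (1978)
4. Friesen, D.K.: Tighter bounds for the Multifit processor scheduling algorithm. SIAM Journal on Computing **13**(1), 170–181 (1984)
5. Friesen, D.K., Langston, M.A.: Bounds for Multifit scheduling on uniform processors. SIAM Journal on Computing **12**(1), 60–70 (1983)
6. Gonzalez, T., Ibarra, O.H., Sahni, S.: Bounds for LPT schedules on uniform processors. SIAM Journal on Computing **6**(1), 155–166 (1977)
7. Grigoriu, L., Friesen, D.K.: Scheduling on uniform nonsimultaneous parallel machines. Preprint, Optimization Online (2013)
8. Hochbaum, D.S., Shmoys, D.B.: A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach. SIAM Journal on Computing **17**(3), 539–551 (1988)
9. Johnson, D.S., Demers, A., Ullman, J.D., Garey, M.R., Graham, R.L.: Worst-case performance bounds for simple one-dimensional packing algorithms. SIAM Journal on Computing **3**(4), 299–325 (1974)
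10. Kovács, A.: New approximation bounds for LPT scheduling. Algorithmica **57**(2), 413–433 (2010)
11. Mitsunobu, T., Suda, R., Suppakitpaisarn, V.: Worst-case analysis of LPT scheduling on small number of non-identical processors. arXiv:2203.02724 (2022)
12. Yue, M.: On the exact upper bound for the multifit processor scheduling algorithm. Annals of Operations Research **24**, 233–259 (1990)
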